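\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\MS}{\mathrm{MS}}

\title{Ex-post auctions in the max model\\ when the seller may keep the object}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common value of an object is the highest of $n$ bounded, non-negative, i.i.d.\ signals. For two agents and every such distribution, we show that a deterministic auction with three cutoffs maximizes revenue among all ex-post incentive compatible and ex-post individually rational mechanisms. For every $n\ge2$, the worst-case fraction of optimal Bayesian revenue lost to the ex-post constraints lies between $1/((n+1)2^n-1)$ and $1/(n2^n)$, and an explicit deterministic auction guarantees the upper bound. If signals have a continuous positive density and the Bayesian reserve binds, the loss is positive for every $n$. In that case, as $n$ grows, ex-post mechanisms recover all of the Bayesian gain from withholding the object if the reserve is at or above the median signal, and none of it otherwise.
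\end{abstract}

\section{Introduction}

We consider the sale of one object to $n$ agents whose common value is the highest of their signals. Throughout, signals are bounded, non-negative, independent and identically distributed. This is the max model of \citet{BK} and \citet{BBM}. It arises, for instance, when each agent knows one resale opportunity and the winner ends up using the best one. \citet{BBM} found the optimal Bayesian mechanism. \citet{GN} showed that a seller who is obliged to sell loses nothing by insisting on ex-post incentive compatibility (EPIC) and ex-post individual rationality (EPIR). Without that obligation, however, the Bayesian optimum typically has a reserve. We ask what an ex-post seller should do in this case, and how much the ex-post constraints cost.

For two agents we solve the problem with no regularity assumption (Theorem~\ref{two}). A deterministic auction with three cutoffs is optimal, and the cutoffs maximize an explicit function. For uniform signals on $[0,1]$ it works as follows. If both signals are below $\sqrt2-1$, there is no sale. If both are above it, a second-price auction is held. If exactly one is above it, the agent with the \emph{lower} signal buys the object and pays the higher signal.

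For every $n\ge 2$ we determine the worst-case cost of the ex-post constraints to within a factor $1+1/n$ (Theorem~\ref{cost}). A deterministic mechanism, which we call a \emph{ladder auction}, loses at most a fraction $1/(n2^n)$ of the optimal Bayesian revenue. No EPIC and EPIR mechanism can guarantee a loss below $1/((n+1)2^n-1)$. By comparison, the obligation to sell can cost a fraction arbitrarily close to $1/n$.

Although small, the cost is typically not zero. If signals have a continuous positive density and the Bayesian reserve binds, it is positive for every $n$, and we find its exact exponential rate (Theorem~\ref{median}). Under the same assumptions there is a threshold at the median. The share of the Bayesian gain from withholding that can be obtained ex post tends to one if the reserve is at least the median signal, and to zero otherwise.

We do not find the exact optimum for all distributions when $n\ge3$. We do show that a ladder auction is exactly optimal for every even $n$ on a class of distributions with an atom at zero (Proposition~\ref{exact}).

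{\bf Relation to the literature.} With independent one-dimensional private values, Bayesian and dominant strategy auctions raise the same revenue \citep{Myerson,MV}. \citet{GGKMS} extend this equivalence and show that it can fail once their assumptions are relaxed. With interdependent values, \citet{RT} derive optimal ex-post auctions under regularity conditions that make it optimal to favor high signals. In the max model the seller would rather favor low signals, because only the highest signal earns an information rent. \citet{CFK} obtain constant-factor approximations to the ex-post optimum. \citet{EFFG} and \citet{LMX} study approximation and computation without single crossing.

We borrow several ideas. Writing a mechanism as a lottery over prices goes back to \citet{Myerson}. Removing randomization when there are two agents parallels \citet{PP}, who treat correlated private values. Coordinating offers that cannot depend on the recipient's own report resembles the hat problems of \citet{AFGHIS}. Our lower bounds use alternating sums over the corners of a box, as \citet{Walker} did for budget balance.

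Our work is closest to \citet{GN} and \citet{BBM}. Proposition~\ref{offers} recasts the eventual monotonicity condition of the former in terms of prices. The Bayesian benchmark in Lemma~\ref{bayes} is due to the latter. To our knowledge, neither the ex-post optimum without the obligation to sell nor its distance from that benchmark has been determined before.

Section~2 sets out the model and Section~3 reduces ex-post mechanisms to price offers. Section~4 contains the main results. All proofs are in the appendix.

\section{Model}

There are $n\ge2$ agents with quasi-linear preferences. Their signals are independent draws from a distribution $F$ that has bounded support in $[0,\infty)$ and is not concentrated at $0$. The seller has no use for the object.

We label signals by quantiles. Agent $i$ observes $x_i$, uniform on $[0,1]$, and her signal is $V(x_i)$. Here $V$ is the right-continuous quantile function of $F$, with $V(1)=V(1-)$.\footnote{Atoms cause no difficulty. Given a mechanism defined on quantiles, the seller can draw each quantile independently, conditional on the reported signal. This preserves revenue and all the constraints below.} Write $M=\max_j x_j$ and $y_i=\max_{j\ne i}x_j$. Each agent values the object at $V(M)$.

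A mechanism consists of Borel allocation probabilities $q_i(x)\ge0$ with $\sum_i q_i\le1$, and integrable Borel payments $p_i(x)$. Let $u_i(x)=V(M)q_i(x)-p_i(x)$.

\begin{definition}
A mechanism is \textbf{EPIC} if $u_i(x)\ge V(M)q_i(t,x_{-i})-p_i(t,x_{-i})$ for all $i$, $x$ and $t$. It is \textbf{EPIR} if $u_i(x)\ge0$ for all $i$ and $x$. It is \textbf{Bayesian} if both inequalities hold in expectation over $x_{-i}$, for all $i$, $x_i$ and $t$.
\end{definition}

Let $\EP_n$ be the supremum of expected revenue over EPIC and EPIR mechanisms, and call such a mechanism \textbf{optimal} if it attains $\EP_n$. Let $\B_n$ be the supremum over Bayesian mechanisms. Finally, let $\MS_n=\E V(y_1)$. This is the revenue from always selling to agent~1 at the price $V(y_1)$, which is the must-sell optimum of \citet{GN}. Thus $\MS_n\le\EP_n\le\B_n$.

\section{Offers and ex-post implementation}

\begin{definition}
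An \textbf{offer} to agent $i$ is a number $z_i(x_{-i})\in[y_i,1]$, representing the price $V(z_i)$. She \textbf{accepts} it if $M\ge z_i$. A \textbf{scheme} is a profile $z$ of Borel offer functions. It sells the object to the accepting agent with the highest $x_i$, if there is one, at that agent's price. Ties are broken by index.
\end{definition}

If $z_i=y_i$, agent $i$ accepts whatever her own signal is, and we say that she is \textbf{invited}. An offer $z_i>y_i$ is accepted only when $x_i\ge z_i$. We identify $z_i=1$ with making no offer. The expected rent that an offer $t$ leaves to its recipient is
\[
W(t)=\int_t^1\bigl(V(s)-V(t)\bigr)\,ds .
\]

\begin{proposition}\label{offers}
(a) Every scheme is EPIC and EPIR, and its revenue is
\begin{equation}\label{rev}
\Pi(z)=\E\bigl[V(M)\one\{\text{some agent accepts}\}\bigr]-\sum_i\E W(z_i).
\end{equation}
(b) For every EPIC and EPIR mechanism there are offers $z_i^\xi(x_{-i})$, jointly Borel and non-decreasing in $\xi\in(0,1)$, such that
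\[
q_i(x)\le\bar q_i(x):=\int_0^1\one\{M\ge z_i^\xi\}\,d\xi\ \text{ a.e.},
\qquad
\E u_i\ge\int_0^1\E W(z_i^\xi)\,d\xi .
\]
\end{proposition}

The seller therefore faces a covering problem. Each offer covers some signal profiles and costs its rent, and covering a profile twice brings no benefit. Spreading the rents over profiles gives an upper bound on revenue.

\begin{lemma}\label{dual}
Let $\lambda\ge0$ be a Borel function of $x$. Suppose that for all $i$, almost all $x_{-i}$ and all $z\in[y_i,1]$,
\begin{equation}\label{cert}
\int_0^1\lambda(x)\one\{M\ge z\}\,dx_i\le W(z).
\end{equation}
Then $\EP_n\le\E\,(V(M)-\lambda(x))^+$.
\end{lemma}

\section{Optimal mechanisms}

Define a measure $\nu$ and two functions on $(0,1]$ by
\[
d\nu(s)=\frac{1-s}{s}\,dV(s),\qquad R(t)=\nu\bigl((t,1]\bigr),\qquad \psi(t)=V(t)-R(t).
\]
Fubini's theorem gives
\begin{equation}\label{id}
R(t)=\int_t^1\frac{V(s)-V(t)}{s^2}\,ds,
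\qquad
W(t)=\int_0^1R(\max\{t,s\})\,ds=tR(t)+\int_t^1R .
\end{equation}
The function $\psi$ is right-continuous and non-decreasing, with $d\psi(s)=dV(s)/s$ and $\psi(1-)=V(1)>0$. Let
\[
\rho=\inf\{t>0:\psi(t)\ge0\}\in[0,1).
\]

\begin{lemma}[\citealp{BBM}]\label{bayes}
$\B_n=\E\,\psi(M)^+$, and this is attained by a mechanism that sells exactly when $M\ge\rho$.
\end{lemma}

We call $V(\rho)$ the Bayesian reserve. By \eqref{rev} and \eqref{id}, $\MS_n=\E\psi(M)$. So the three revenues coincide when $\rho=0$.

\subsection{Two agents}

\begin{definition}
For $0\le a\le b\le c\le1$, the \textbf{three-cutoff auction} is the following scheme. Agent 1 is invited if $x_2\ge a$ and is offered $c$ otherwise. Agent 2 is invited if $b\le x_1<c$ and receives no offer otherwise.
\end{definition}

The object goes unsold exactly when $x_1<b$ and $x_2<a$. When both agents are invited, the outcome is that of a second-price auction. By \eqref{rev}, revenue is
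\begin{equation}\label{abc}
\Pi(a,b,c)=\E V(M)-\int_0^a\!\!\int_0^b V(M)\,dx_1dx_2-\int_a^1W-\int_b^cW-aW(c).
\end{equation}

\begin{theorem}\label{two}
Let $n=2$. For every $F$, the function \eqref{abc} attains its maximum over $0\le a\le b\le c\le1$. The corresponding three-cutoff auction is optimal among all EPIC and EPIR mechanisms, including randomized ones.
\end{theorem}

\begin{corollary}\label{unif}
With two agents and uniform signals on $[0,1]$, the cutoffs $a=b=\sqrt2-1$ and $c=1$ are optimal, and
\[
\MS_2=\tfrac12<\EP_2=\tfrac43(\sqrt2-1)\approx0.552<\B_2=\tfrac12(1+e^{-2})\approx0.568 .
\]
\end{corollary}

\subsection{Any number of agents}

Call agent $i$ \emph{high} if $x_i\ge\rho$ and \emph{low} otherwise. A scheme would earn $\B_n$ if it invited nobody when all agents are low, and exactly one agent otherwise. For $\rho>0$ this is impossible. Each invitation ignores one coordinate, so the alternating sum of the number of invitations over the $2^n$ high--low patterns is zero. The following scheme confines the resulting error to one pattern.

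\begin{definition}
Let $T$ be the set of high agents among $2,\dots,n$. Let $T_j=\{2,\dots,j\}$, with $T_1=\emptyset$. For even $k$ with $2\le k\le n$, the \textbf{ladder auction of length $k$} makes only the following offers.
\begin{itemize}
\item Agent $1$ is invited unless $T\in\{T_1,\dots,T_{k-1}\}$.
\item An even $j\in\{2,\dots,k\}$ is invited if $T\in\{T_{j-1},T_j\}$ and agent $1$ is high.
\item An odd $j\in\{2,\dots,k\}$ is invited if $T\in\{T_{j-1},T_j\}$ and agent $1$ is low.
\end{itemize}
The ladder auction of length $0$ makes the single offer $z_1=\max\{y_1,\rho\}$.
\end{definition}

Since $T_{j-1}$ and $T_j$ differ only in agent $j$, no offer depends on its recipient's report.

\begin{lemma}\label{ladder}
The ladder auction of length $k$ earns $\B_n-L_k$, where
\[
L_k=\int_{(\rho,1]}\rho^{\,n-k}(s-\rho)^k\,d\nu(s).
\]
\end{lemma}

\begin{theorem}\label{cost}
For every $n\ge2$,
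\[
\frac1{(n+1)2^n-1}\ \le\ \sup_F\frac{\B_n-\EP_n}{\B_n}\ \le\ \frac1{n2^n}.
\]
For each $F$, some ladder auction earns at least $\bigl(1-\frac1{n2^n}\bigr)\B_n$. The lower bound also holds when the supremum is restricted to distributions with a smooth positive density on an interval.
\end{theorem}

With five agents, for example, the worst-case loss is between $1/191$ and $1/160$. Compare the must-sell mechanism when signals are $0$ with probability $r$ and $1$ otherwise. There $\MS_n/\B_n=(1-r^{n-1})/(1-r^n)$, which tends to $1-1/n$ as $r\to1$.

For some distributions the loss of the ladder auction cannot be reduced at all.

\begin{proposition}\label{exact}
Suppose that a signal is zero with probability at least $1/2$, and that every positive signal is at least the mean of $F$. Then, for every even $n$, the ladder auction of length $n$ is optimal.
\end{proposition}

\subsection{The gain from withholding}

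The option to keep the object is worth $\B_n-\MS_n$ to a Bayesian seller and $\EP_n-\MS_n$ to an ex-post seller. For fixed $F$, both amounts vanish exponentially in $n$. Their ratio depends on where the reserve lies.

\begin{theorem}\label{median}
Suppose that the support of $F$ is an interval, that $F$ has a density which is continuous and positive in its interior, and that $\rho>0$. Then:
\begin{itemize}
\item[(a)] $\EP_n<\B_n$ for every $n\ge2$, and $(\B_n-\EP_n)^{1/n}\to\min\{\rho,1-\rho\}$.
\item[(b)] $\displaystyle\lim_{n\to\infty}\frac{\EP_n-\MS_n}{\B_n-\MS_n}$ equals $1$ if $\rho\ge1/2$ and $0$ if $\rho<1/2$.
\end{itemize}
\end{theorem}

For these distributions, $\rho>0$ holds automatically if the lowest signal is zero or the density is bounded. As an illustration, let $F(v)=v^\alpha$ on $[0,1]$. Then $\rho=\alpha^{\alpha/(1-\alpha)}$, read as $1/e$ at $\alpha=1$. The limit in (b) is one for $\alpha\le1/2$ and zero for $\alpha>1/2$.

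\appendix
\section{Proofs}

Throughout, $Q=\sum_iq_i$, so that revenue is $\E[V(M)Q]-\sum_i\E u_i$.

\begin{proof}[\textbf{Proof of Proposition \ref{offers}}]
(a) Agent $i$ cannot affect her price, so no report gives her more than $(V(M)-V(z_i))^+$. The truth gives exactly this amount. Indeed, she wins only if $M\ge z_i$. If $V(M)>V(z_i)$, then $x_i>z_i\ge y_i$ and she does win. Her expected payoff is therefore $\E W(z_i)$, which gives \eqref{rev}.

(b) Fix $i$ and $x_{-i}$, and write $q(t),p(t),u(t)$ for her allocation, payment and payoff at $x_i=t$. Let $w_t=V(\max\{t,y_i\})$ and
\[
D_\xi=\{t:q(t)>\xi\},\qquad z_i^\xi=\max\{y_i,\operatorname{ess\,inf}D_\xi\},
\]
where a null set has essential infimum $1$. These offers are non-decreasing in $\xi$. They are jointly Borel because $\operatorname{ess\,inf}D_\xi\ge t$ if and only if $\int_0^t\one\{q>\xi\}=0$. Almost every $t\in D_\xi$ accepts $z_i^\xi$, so Fubini's theorem gives $q_i\le\bar q_i$ almost everywhere.

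Let $U(w)=\sup_t\{wq(t)-p(t)\}$, a convex non-decreasing function. By EPIC, $U(w_t)=u(t)$ and $q(t)$ is a subgradient of $U$ at $w_t$. Suppose $V(z_i^\xi)<w<V(1)$. Then $D_\xi$ is not null, and right-continuity of $V$ yields $t\in D_\xi$ with $w_t<w$. Hence $U'(w)>\xi$ if the derivative exists. It follows that
\[
U'(w)\ge\int_0^1\one\{V(z_i^\xi)<w\}\,d\xi\quad\text{for almost all }w\in(w_0,V(1)).
\]
Integrating from $w_0$ to $w_t$ and using $u(0)\ge0$, we get $u(t)\ge\int_0^1(w_t-V(z_i^\xi))^+d\xi$. Integrating over $t$ and $x_{-i}$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{dual}}]
Proposition~\ref{offers}(b) and \eqref{cert} give $\E u_i\ge\E[\lambda\bar q_i]\ge\E[\lambda q_i]$. So revenue is at most $\E[(V(M)-\lambda)Q]$, and $0\le Q\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{bayes}}]
We include the argument of \citet{BBM} because we allow atoms and gaps. Let $U_i(t)$ be the interim payoff in a Bayesian mechanism, and let $U=\sum_iU_i$. For $s<t$, type $t$ does not gain by reporting $s$, so
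\[
U_i(t)-U_i(s)\ge\E\bigl[(V(t)-V(M))^+q_i(x)\mid x_i=s\bigr].
\]
Integrating over $s\in[0,t]$ and summing over $i$ gives $tU(t)-\int_0^tU\ge\E[(V(t)-V(M))^+Q]$. After division by $t^2$, the left side is almost everywhere the derivative of the non-negative function $t^{-1}\int_0^tU$. Integrating and using \eqref{id} gives $\int_0^1U\ge\E[R(M)Q]$. Hence revenue is at most $\E[\psi(M)Q]\le\E\psi(M)^+$.

For attainment, let $\gamma(t)=\frac1n(1-(\rho/t)^n)^+$ and $\Gamma(t)=\gamma(t)t^{n-1}$, with $\gamma(0)=0$. If $M\ge\rho$, allocate to the highest agent with probability $\gamma(M)$, and to each other agent with probability $(1-\gamma(M))/(n-1)$. Otherwise keep the object. Let $P(s,y)=\E[q_i(s,x_{-i})\one\{y_i<y\}]$. For $y\le s$, we have $P(s,y)=\gamma(s)y^{n-1}\ge\Gamma(y)$. For $y>s$, we have $P(s,y)=\Gamma(y)$, because $\Gamma'(t)=(1-\gamma(t))t^{n-2}$ for $t>\rho$.

Choose payments so that $U_i(t)=\int_{(0,t]}\Gamma\,dV\ge0$. By reporting $s$, a type $t>s$ obtains $U_i(s)+\int_{(s,t]}P(s,y)\,dV(y)=U_i(t)$. A type $t<s$ obtains $U_i(s)-\int_{(t,s]}P(s,y)\,dV(y)\le U_i(t)$. So the mechanism is Bayesian. Its total rent is
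\[
n\int(1-s)\Gamma(s)\,dV(s)=\int(s^n-\rho^n)^+d\nu(s)=\E[R(M)\one\{M\ge\rho\}],
\]
and its revenue is therefore $\E\psi(M)^+$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{two}}]
We first remove randomization, then solve a finite version of the problem, and finally pass to the limit.

\begin{claim}\label{det}
$\EP_2=\sup_z\Pi(z)$.
\end{claim}

\begin{proof}[Proof of Claim \ref{det}]
Given an EPIC and EPIR mechanism, take the offers of Proposition~\ref{offers}(b) and run the scheme $(z_1^\xi,z_2^{1-\xi})$ with $\xi$ uniform. At a given profile, agent 1 accepts on an initial segment of values of $\xi$ of length $\bar q_1$. Agent 2 accepts on a final segment of length $\bar q_2$. So the probability of sale is $\min\{1,\bar q_1+\bar q_2\}\ge Q$ almost everywhere, while expected rents are no larger than before. Some $\xi$ therefore yields at least the original revenue. The reverse inequality is Proposition~\ref{offers}(a).
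\end{proof}

In the finite problem, signals are uniform on $\{1,\dots,m\}$, with values $0\le V_1<\dots<V_m$. When the other agent has signal $j$, agent $i$ receives an offer $z_i(j)\in\{j,\dots,m+1\}$, where $m+1$ means no offer. Put $W_k=\sum_{l=k}^m(V_l-V_k)$ and $W_{m+1}=0$. The objective, which is $m^2$ times revenue, is
\[
\sum_{l,j}V_{\max\{l,j\}}\one\bigl\{\min\{z_1(j),z_2(l)\}\le\max\{l,j\}\bigr\}-\sum_{i,j}W_{z_i(j)} .
\]

\begin{claim}\label{finite}
The finite problem has an optimal scheme of the three-cutoff form, with integer cutoffs $1\le a\le b\le c\le m+1$.
\end{claim}

\begin{proof}[Proof of Claim \ref{finite}]
\emph{Step 1: sorting.} Replace $(z_1,z_2)$ by their pointwise minimum and maximum. Total rent and sales on the diagonal do not change. For $l\ne j$, suppose that $e$ of the four offers $z_1(j),z_2(j),z_1(l),z_2(l)$ are at most $\max\{l,j\}$. Then a sale occurs at no more than $\min\{2,e\}$ of the two profiles $(l,j)$ and $(j,l)$. After sorting, it occurs at exactly that many. So sorting does not lower revenue.

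Among optimal schemes, choose one that maximizes the size of
\[
A=\{j:z_1(j)=j\text{ or }z_2(j)=j\},
\]
and sort it. This leaves $A$ unchanged, and now $z_1(j)=j$ for all $j\in A$.

\emph{Step 2: the value of one offer.} Fix the offer function $z'$ of the agent other than $i$, and put
\begin{gather*}
g_i(k)=\sum_{l=k}^mV_l\one\{z'(l)>l\}-W_k,\\
d_i(j)=\#\{l<j:z'(l)>j\},\qquad h_i(j)=g_i(j)+V_jd_i(j).
\end{gather*}
An offer to $i$ adds surplus only where the other agent rejects. Hence the objective is a constant plus one term for each $j$. That term is $g_i(k)$ if $z_i(j)=k>j$, and $h_i(j)$ if $z_i(j)=j$. In an optimal scheme each term is maximized separately.

\emph{Step 3: every offer $k\le m$ that is made belongs to $A$.} This is immediate for invitations. Suppose $z_i(j)=k$ with $j<k$. Optimality gives $h_i(k)\ge g_i(k)\ge g_i(k')$ for all $k'>k$. So resetting $z_i(k)=k$ preserves optimality. If $k\notin A$, this would enlarge $A$, contrary to its choice.

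\emph{Step 4: $A$ is an upper interval.} Suppose $j\in A$, $j<m$ and $j+1\notin A$. By Step 3 the offer $j+1$ is never made, so $d_1(j+1)=d_1(j)+\one\{z_2(j)>j\}$. Since $W_j-W_{j+1}=(m-j)(V_{j+1}-V_j)$, we obtain
\[
h_1(j+1)-h_1(j)=(V_{j+1}-V_j)\bigl(m-j+d_1(j+1)\bigr)>0 .
\]
Because $z_1(j)=j$ is optimal, $h_1(j+1)>h_1(j)\ge g_1(k)$ for all $k>j+1$. This forces $z_1(j+1)=j+1$, a contradiction. Thus $A=\{a,\dots,m\}$ for some $a\le m+1$, and by Step 3 every offer is at least $a$.

\emph{Step 5: the other two cutoffs.} For $j<a$, the offer $z_1(j)$ maximizes $g_1$ on $\{a,\dots,m+1\}$. Fix one maximizer $c$ and use it for all $j<a$. The scheme remains optimal. Given this $z_1$, for $k\ge a$ and $a\le j\le m$,
\[
g_2(k)=-W_k\le0=g_2(m+1),\qquad h_2(j)=(a-1)V_j\one\{j<c\}-W_j .
\]
So every offer to agent 2 that is not an invitation can be withdrawn. This includes all offers made at $j<a$. For $j\ge a$, it is then optimal to invite her exactly when $h_2(j)>0$. Now $h_2$ is increasing on $\{a,\dots,c-1\}$ and non-positive from $c$ onward. Hence she is invited on a possibly empty set $\{b,\dots,c-1\}$ with $a\le b\le c$.
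\end{proof}

Return to a general $V$. Divide $[0,1]$ into the cells $[\frac{j-1}m,\frac jm)$, with the last one closed. Let $V^m$ equal $V_j:=V(j/m)+j/m^2$ on cell $j$, and let $\Pi^m$ denote revenue under $V^m$. The revenue of a scheme is the expected price paid, and $V^m\ge V$. So $\Pi(z)\le\Pi^m(z)$ for every scheme $z$.

For each agent, independently draw one uniform point from each cell. Restrict $z$ to these points and replace each offer by the index of its cell. This gives a finite scheme. Every accepted offer remains accepted, and an offer in cell $k$ has rent $W_k/m$ under $V^m$. So the expected revenue of the finite scheme is at least $\Pi^m(z)$. By Claims~\ref{det} and~\ref{finite}, there are grid points $a_m\le b_m\le c_m$ in $[0,1]$ with
\[
\EP_2\le\Pi^m(a_m,b_m,c_m).
\]
Pass to a subsequence along which these cutoffs converge to $(a,b,c)$. The functions $V^m$ are uniformly bounded and converge to $V$ almost everywhere, so all the integrals in \eqref{abc} converge. The only other term is $+a_m(1-c_m)V^m(c_m)$, which comes from $-aW(c)$. Its upper limit is at most $a(1-c)V(c)$, since $V$ is non-decreasing and right-continuous. Hence $\EP_2\le\Pi(a,b,c)$. Every three-cutoff auction is EPIC and EPIR, so the theorem follows.
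\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{unif}}]
Here $V(t)=t$ and $W(t)=(1-t)^2/2$, so
\[
\Pi(a,b,c)-\frac12=\frac{a(1-a-b^2)}2-\frac{(1-b)^3-(1-c)^3}6-\frac{a(1-c)^2}2 .
\]
The derivative in $c$ is $(1-c)(a-\frac{1-c}2)$, whose sign can change only from negative to positive. So we may take $c=b$ or $c=1$.

If $c=b$, the right side is at most $a(\frac12-a)/2\le\frac1{32}$. If $c=1$, the best $a$ is $\min\{b,(1-b^2)/2\}$. With this choice, the derivative in $b$ is $1-2b-b^2>0$ for $b<\sqrt2-1$, and $(1-b)(1-2b-b^2)/2\le0$ for larger $b$. So $a=b=\sqrt2-1$, and revenue is $\frac43(\sqrt2-1)>\frac12+\frac1{32}$. Finally, $\psi(t)=1+\log t$ gives the value of $\B_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{ladder}}]
Let $k\ge2$, and let $K(x)$ be the number of invited agents. By \eqref{id}, total rent is $\E[KR(M)]$. We count invitations according to $T$.
\begin{itemize}
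\item If $T\notin\{T_1,\dots,T_k\}$, only agent 1 is invited.
\item If $T=T_1$, only agent 2 can be invited, and she is invited exactly when agent 1 is high.
\item If $T=T_j$ with $1<j<k$, exactly one of $j$ and $j+1$ is invited, and nobody else.
\item If $T=T_k$, agent 1 is invited, and so is agent $k$ when agent 1 is high.
\end{itemize}
Thus $K=0$ if all agents are low, $K=2$ if the high agents are exactly $1,\dots,k$, and $K=1$ otherwise. Revenue is $\E[\psi(M)\one\{M\ge\rho\}]-\E[R(M)\one\{K=2\}]$. The first term is $\B_n$. The second is $\int\Pr(K=2,\,M<s)\,d\nu(s)=L_k$.

For $k=0$, the object is again sold exactly when $M\ge\rho$. By \eqref{id}, the rent is
\[
\E[R(M)\one\{y_1\ge\rho\}]+\rho^{n-1}W(\rho)=\E[R(M)\one\{M\ge\rho\}]+L_0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cost}}]
\emph{Upper bound.} We have $\psi\ge0$ on $(\rho,1]$ and $d\nu=(1-s)\,d\psi$. By the inequality of arithmetic and geometric means,
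\[
\B_n\ge\int_{(\rho,1]}(1-s^n)\,d\psi=\int_{(\rho,1]}(1+s+\dots+s^{n-1})\,d\nu\ge n\int_{(\rho,1]}s^{(n-1)/2}\,d\nu .
\]
It therefore suffices to bound the integrand of some $L_k$, or an average of these integrands, by $2^{-n}s^{(n-1)/2}$ on $[\rho,1]$.

Case: $\rho\ge1/2$. Take the even $k\in\{n-1,n\}$. Since $s-\rho\le s(1-\rho)$ and $2k\ge n$,
\[
\rho^{n-k}(s-\rho)^k\le s^k\bigl(\rho(1-\rho)\bigr)^{n-k}(1-\rho)^{2k-n}\le2^{-n}s^k\le2^{-n}s^{(n-1)/2}.
\]

Case: $\rho<1/2$ and $n\ge4$. Take $k=2\lfloor n/4\rfloor$, so that $n/2\le2k\le n$. Since $\rho(s-\rho)\le s^2/4$,
\[
\rho^{n-k}(s-\rho)^k=\rho^{n-2k}\bigl(\rho(s-\rho)\bigr)^k\le2^{-n}s^{2k}\le2^{-n}s^{(n-1)/2}.
\]

Case: $\rho<1/2$ and $n\in\{2,3\}$. The integrand of $(1-\rho)L_0+\rho L_2$ is
\[
\rho^{n-2}\bigl[(1-\rho)\rho^2+\rho(s-\rho)^2\bigr].
\]
The bracket is convex in $s$, and equals $\rho(1-\rho)s$ at both $s=\rho$ and $s=1$. So it is at most $s/4$ on $[\rho,1]$. The integrand is then at most $2^{-n}s\le2^{-n}s^{(n-1)/2}$.

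\medskip
\emph{Lower bound.} We apply Lemma~\ref{dual} to a perturbation of $R(M)$.

\begin{claim}\label{box}
Let $I,J\subset[0,t)$ be disjoint intervals of equal length, with $I$ to the left of $J$. Suppose that $R\ge\varepsilon>0$ on $(0,t)$. Put $\mu(x)=\varepsilon\prod_j(\one_I(x_j)-\one_J(x_j))$. Then $\EP_n\le\E(\psi(M)+\mu)^+$. If also $\psi\le-\varepsilon$ a.e.\ on $I$ and $\psi\ge\varepsilon$ on $J$, then $\EP_n\le\B_n-\varepsilon|I|^n$.
\end{claim}

\begin{proof}[Proof of Claim \ref{box}]
Let $\lambda=R(M)-\mu\ge0$. Since $\mu$ integrates to zero in each coordinate, \eqref{id} gives equality in \eqref{cert} for $z=y_i$. For $z>y_i$,
\[
\int_z^1\lambda\,dx_i=W(z)-zR(z)+\int_0^z\mu\,dx_i .
\]
The last integral is at most $z\varepsilon\le zR(z)$ if $z<t$, and is zero otherwise. So Lemma~\ref{dual} gives the first statement.

Under the further assumptions, $(\psi(M)+\mu)^+-\psi(M)^+$ is zero a.e.\ on $I^n$. It equals $\mu$ elsewhere, because there $\mu\ne0$ implies $M\in J$. Since $\E\mu=0$, its expectation is $-\varepsilon|I|^n$.
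\end{proof}

Fix $t\in(0,1)$. Let $V$ equal $0$ on $I=[0,t/2)$, equal $2$ on $J=[t/2,t)$, and equal $2+t/(1-t)$ on $[t,1]$. Then $R=\psi=1$ on $J$, while $R\ge1$ and $\psi\le-1$ on $(0,t/2)$. Claim~\ref{box} with $\varepsilon=1$ and Lemma~\ref{bayes} give
\[
\B_n-\EP_n\ge(t/2)^n,\qquad \B_n=t^n-(t/2)^n+(1-t^n)\Bigl(2+\frac t{1-t}\Bigr).
\]
As $t\to1$, the right sides tend to $2^{-n}$ and $n+1-2^{-n}$. Their ratio is the stated bound.

For the last assertion, fix $t$. Approximate this $V$, pointwise away from its jumps, by uniformly bounded, non-negative, smooth functions with positive derivative. By \eqref{id}, the functions $R$ and $\psi$ converge on $(0,1)$ away from the jumps. Then $\B_n$ converges too, since $0\le\psi^+\le V$. Fix a small $\delta>0$. By monotonicity, Claim~\ref{box} eventually applies with $\varepsilon=1-\delta$, the intervals $[0,t/2-2\delta)$ and $[t/2+\delta,t-\delta)$, and $t-\delta$ in place of $t$. Let $\delta\to0$ and then $t\to1$.
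\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{exact}}]
Let $r\ge1/2$ be the mass at zero. Since $V(r)\ge\int_0^1V$, for $t\ge r$ we have
\begin{equation}\label{cap}
tR(t)\le W(t)\le W(r)=\int_0^1V-(1-r)V(r)\le rV(t).
\end{equation}
So $\psi\ge0$ on $[r,1]$. On $(0,r)$ we have $\psi=-R<0$. Hence $\rho=r$.

Let $\kappa=(1-\rho)/\rho\le1$. Let $R_\ell(t)=\E R(\max\{t,Y_1,\dots,Y_\ell\})$, where the $Y_j$ are independent and uniform on $[\rho,1]$. This is non-increasing in $\ell$ and in $t$, and $R_0=R$. At a profile with $\ell<n$ low agents, put
\[
\mu(x)=(-\kappa)^\ell R_\ell(M),\qquad\lambda(x)=R(M)-\mu(x).
\]
Put $\lambda=0$ when all agents are low. For $M\ge\rho$, \eqref{id} and \eqref{cap} give
\[
0\le\lambda\le R(M)+\kappa R_1(M)=W(M)/\rho\le V(M).
\]
We now check \eqref{cert}.

Case: $z=y_i\ge\rho$. If $\ell$ of the other agents are low, then
\[
\int_0^1\mu\,dx_i=\bigl[\rho(-\kappa)^{\ell+1}+(1-\rho)(-\kappa)^\ell\bigr]R_{\ell+1}(y_i)=0 .
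\]
So \eqref{cert} holds with equality.

Case: $z>y_i$ and $z\ge\rho$. Since $|\mu|\le R(M)$ and $z\ge1/2$,
\[
\int_z^1\lambda\,dx_i\le\int_z^1R+(1-z)R(z)\le W(z).
\]

Case: $z<\rho$. Then $y_i<\rho$, and the integral in \eqref{cert} is $\int_\rho^1\lambda\,dx_i$. By the previous case, it is at most $W(\rho)\le W(z)$.

Lemma~\ref{dual} now gives $\EP_n\le\B_n+\E[\mu\one\{M\ge\rho\}]$. Each high--low pattern with $\ell<n$ low agents contributes
\[
(-1)^\ell(1-\rho)^n\,\E R(\max\{Y_1,\dots,Y_n\})=(-1)^\ell L_n
\]
to this expectation. For even $n$, $\sum_{\ell<n}\binom n\ell(-1)^\ell=-1$. Thus $\EP_n\le\B_n-L_n$, which the ladder auction attains by Lemma~\ref{ladder}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{median}}]
Here $V$ is continuous, and has a continuous positive derivative on $(0,1)$. So $\psi$ is continuous and strictly increasing, $\psi(\rho)=0$, and $R>0$ on $(0,1)$. Let $k$ be the even number in $\{n-1,n\}$.

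(a) Fix a positive $\delta<\min\{\rho,1-\rho\}$, and closed intervals $I\subset(0,\rho)$ and $J\subset(\rho,1)$ of length $\delta$. Claim~\ref{box} applies with some $\varepsilon>0$ that does not depend on $n$. Together with Lemma~\ref{ladder}, it gives
\[
\varepsilon\delta^n\le\B_n-\EP_n\le\min\{L_0,L_k\}\le R(\rho)\min\{\rho^n,(1-\rho)^{n-1}\}.
\]
Take $n$-th roots, let $n\to\infty$, and then let $\delta$ increase to $\min\{\rho,1-\rho\}$.

(b) Since $V'$ is bounded away from zero on $[\rho/2,\rho]$, there is $\beta>0$, independent of $n$, with
\begin{equation}\label{gain}
\B_n-\MS_n=\E\psi(M)^-=\int_0^\rho s^{n-1}\,dV(s)\ge\beta\rho^n/n .
\end{equation}

Case: $\rho\ge1/2$. Then $(s-\rho)/\rho\le s$ on $[\rho,1]$, so
\[
\B_n-\EP_n\le L_k\le\rho^n\int_\rho^1s^{n-2}(1-s)\,dV(s).
\]
The functions $ns^{n-2}(1-s)$ are uniformly bounded and tend to zero pointwise. Hence $\B_n-\EP_n=o(\rho^n/n)$. By \eqref{gain}, the ratio tends to one.

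Case: $\rho<1/2$. Apply the first part of Claim~\ref{box} with $t=\frac12+\rho<1$, $I=[0,\rho)$, $J=[\frac12,t)$ and $\varepsilon=\min\{\psi(\frac12),R(t)\}>0$. Since $\E[\psi(M)+\mu]=\MS_n$,
\[
\EP_n-\MS_n\le\E(\psi(M)+\mu)^- .
\]
Choose $\tau\in(0,\rho)$ with $\psi(\tau)\ge-\varepsilon$. If $M\ge\rho$, then $\psi(M)+\mu\ge0$, because $\mu=0$ unless $M\in J$. If $M<\rho$, then $\mu=\varepsilon$. So the negative part vanishes unless $M<\tau$, and there it is at most $R(M)$. Therefore
\[
0\le\EP_n-\MS_n\le n\tau^{n-1}\int_0^1R=n\tau^{n-1}W(0).
\]
Since $\tau<\rho$ does not depend on $n$, \eqref{gain} shows that the ratio tends to zero.
\end{proof}

\end{document}
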